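# Differential-Privacy Capacity of a Query Class

Claude

*Autonomous unpublished manuscript*

***Abstract*—Composition theorems charge every query for its full sensitivity. We determine what must be paid when the queries come from a known class and the mechanism is arbitrary. For every class of bounded, vector-valued linear queries, we give a single-letter formula for the privacy capacity, both when the queries are announced in advance (offline) and when they arrive one at a time (online). We also find the exact leading constant of the optimal mean squared error at a fixed concentrated-privacy budget. Both limits depend only on the finite sets of values that the class shatters to every depth. For counting queries this gives a zero-one law: a class either has zero capacity or is, to first order, as expensive as arbitrary counting queries. The dividing line is finite VC dimension offline and finite Littlestone dimension online.**

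## I. Introduction and Problem Formulation

Differential privacy (DP) [2] is almost always applied to many queries on the same data, and the total privacy loss is bounded by composition. Alghamdi, Asoodeh, Calmon, Kosut and Sankar [1] found the slowest rate at which this loss can grow when each query passes through the same memoryless mechanism and only its sensitivity is known. That rate, the *privacy capacity*, is a minimax KL-divergence $\mathrm{KL}^\star$. It is positive at every finite distortion.

Usually more is known. The queries are ranges, marginals, or gradients of a given loss, and a mechanism can correlate its noise to exploit this. We determine how much can be gained. For every class $\mathcal F$ of bounded linear queries, we prove that the best privacy loss per query, over all mechanisms, is

$$\sup_{(X_1,\dots,X_L)\text{ shattered by }\mathcal F}\ \ \inf_{\substack{Z\text{ symmetric}\\ \mathbb E\|Z\|^\alpha\le C}}\ \ \frac1L\sum_{\ell=1}^L I(X_\ell;X_\ell+Z). \tag{1}$$

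Shattering is by lists of queries in the offline case and by trees of queries in the online case. The same random vectors determine the optimal error when the privacy budget stays fixed as the number of queries grows.

### A. Linear Queries and Differential Privacy

Let $\mathbb B$ be the closed Euclidean ball of radius $s$ about the origin of $\mathbb R^m$. A *query class* $\mathcal F$ is a set of maps from a set $\mathcal U$ of records to $\mathbb B$. A dataset $d$ is a finite multiset of records, of any size, and the value of a query is $f(d)=\sum_{u\in d}f(u)$. Two datasets are neighbors if one is obtained from the other by adding a record, so each query has sensitivity at most $s$. *Counting queries* are those with values in $\{0,1\}$.

Let $P$ and $Q$ range over the output laws of a mechanism on ordered pairs of neighbors. The mechanism is $(\varepsilon,\delta)$-DP if $P(A)\le e^\varepsilon Q(A)+\delta$ for all events $A$. It satisfies zero-concentrated DP, or $\rho$-zCDP, if $\mathbb E_P[(dP/dQ)^t]\le e^{t(t+1)\rho}$ for all $t>0$. The latter implies $D(P\|Q)\le\rho$, and also $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$ [3].

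### B. Offline and Online Composition

A mechanism receives $d$ and queries $f^k=(f_1,\dots,f_k)$ from $\mathcal F$, and returns $Y_1,\dots,Y_k\in\mathbb R^m$. It knows $k$ and may keep any secret state. We consider two models.

- *Offline.* The analyst submits the whole list $f^k$ before any answer is given.
- *Online.* The mechanism returns $Y_j$ before it sees $f_{j+1}$, which the analyst may choose as a function of $Y_1,\dots,Y_j$.

Privacy must hold for the law of $Y^k$ under every analyst. To treat both models at once, let $h_j$ denote the queries visible at time $j$. Thus $h_j=f^k$ offline and $h_j=f^j$ online.

### C. Privacy-Utility Trade-off

Following [1], we measure distortion by a power $\alpha>0$ of the error. A mechanism is *$(\alpha,C)$-accurate* if, for every dataset and every analyst,

$$\frac1k\sum_{j=1}^k\mathbb E\,\|Y_j-f_j(d)\|^\alpha\le C. \tag{2}$$

Two regimes are of interest. In the first, $C$ is fixed and we ask how fast $\varepsilon$ must grow. In the second, the privacy budget is fixed and we ask how fast $C$ must grow. For comparison, independent Gaussian noise satisfies $\rho$-zCDP with mean squared error $ms^2k/(2\rho)$.

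### D. Motivation: When Does Structure Beat Composition?

Consider the thresholds $f_t(u)=\mathbf 1\{u\le t\}$ on the rationals. Offline, $k$ thresholds are prefix sums, which can be answered with error polylogarithmic in $k$.

Online, let the queries follow a random binary search toward a point $u$ hidden among many records. When the mechanism answers $f_j$, the bit $f_j(u)$ is still a fair coin to it. Afterward, the analyst knows all these bits and can correlate them with the answers to test whether $u$ was added. This suggests that the structure of thresholds is useless online, and it leads to the following question.

**Problem 1.** *Which query classes can be answered more cheaply than composition predicts, and by exactly how much?*

### E. Related Literature

The optimization of a single noise law under composition is studied in [1], [4], [5]. Those works use no property of the queries except sensitivity.

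For a given offline workload, the optimal error is known up to logarithmic factors [6], and up to constant factors on large datasets [7]. Bounded VC dimension gives polynomial savings offline [8]. For arbitrary counting queries, Lebeda [9] reduces the Gaussian variance by a factor tending to four, which is the upper bound $k/(8\rho)$ in Corollary 2.

The closest work on the online model is that of Bun, Steinke and Ullman [10]. They separate it from the offline model with a specially designed class of prefix queries. Their queries reveal past values while hiding the next one, and our converse uses the same idea. Random binary search plays a similar role in online discrepancy [11]. Logarithmic lower bounds for online thresholds appear in [12], and online factorizations that lose logarithmic factors on finite universes appear in [13]. To our knowledge, no earlier result identifies the classes that beat composition online, or gives the exact rate for every class in either model. Littlestone dimension also characterizes private PAC learning [14], a different task, in which the number of records is the scarce resource.

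Our proofs borrow several tools. Tree shattering and its use with the minimax theorem come from online learning [15], [16]. The two ranks in Lemma 1 are adapted from [15] and [17]. Theorem 3 uses the energy increment of regularity lemmas [18]. The explicit predictor for Corollary 2 is a fractional cover in the sense of [19]. A random background dataset is used in [20], and smoothing by convolution in [1].

**Notation and Assumptions.** The sets $\mathcal U$ and $\mathcal F$ are nonempty and countable, which avoids questions of measurability. Logarithms are natural. For $\mathbf u\in\mathcal U^L$ we put $f(\mathbf u)=(f(u_1),\dots,f(u_L))$, and we give $\mathbb B^L$ the maximum of the $L$ Euclidean norms. We write $I(\mu,Z)=I(X;X+Z)$ for $X\sim\mu$ independent of $Z$, and $I(\mu,p)$ if $Z$ has density $p$. The Donsker–Varadhan (DV) inequality is $D(P\|Q)\ge\mathbb E_P[g]-\log\mathbb E_Q[e^g]$. Unless a model is named, each statement holds in both models, with every term read in the same model.

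## II. Main Result: Privacy Capacity Is Determined by Shattering

### A. Shattered Sets of Values

**Definition 1** (Shattering)**.** A finite set $T\subset\mathbb B^L$ is *$(n,\eta)$-shattered online* if there are queries $f_w\in\mathcal F$, indexed by the words $w$ over $T$ of length less than $n$, with the following property. For every $t^n\in T^n$, some $\mathbf u\in\mathcal U^L$ satisfies

$$\|f_{t^{j-1}}(\mathbf u)-t_j\|\le\eta\qquad\text{for all }j\in[n]. \tag{3}$$

It is *$(n,\eta)$-shattered offline* if, in addition, $f_w$ depends only on the length of $w$. It is *shattered* if it is $(n,\eta)$-shattered for all $n$ and all $\eta>0$. We let $\mathscr S$ be the collection of random vectors $\mathbf X=(X_1,\dots,X_L)$, for any $L$, whose support is finite and shattered.

Subsets and coordinate projections of shattered sets are shattered. So is every singleton $\{f(\mathbf u)\}$, because queries may repeat.

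### B. Definition of Privacy Capacity

**Definition 2** (Operational limits)**.** The *privacy capacity* $\varepsilon^\star_{\mathcal F}(\alpha,C)$ is the infimum of all $\varepsilon\ge0$ for which there are $(\alpha,C)$-accurate, $(k\varepsilon,\delta_k)$-DP mechanisms for $k$ queries with $\delta_k\to0$. We let $\mathrm{MSE}_{\mathcal F}(k,\rho)$ be the infimum of all $C$ for which some $\rho$-zCDP mechanism for $k$ queries is $(2,C)$-accurate.

**Definition 3** (Information limits)**.** Let $\mathscr Z(\alpha,C)$ consist of the random vectors $Z$ that have the same law as $-Z$ and satisfy $\mathbb E\|Z\|^\alpha\le C$. With $Z$ independent of $\mathbf X$, set

$$J_{\mathbf X}(\alpha,C)=\inf_{Z\in\mathscr Z(\alpha,C)}\frac1L\sum_{\ell=1}^L I(X_\ell;X_\ell+Z),\qquad \mathrm I^\star_{\mathcal F}(\alpha,C)=\sup_{\mathbf X\in\mathscr S}J_{\mathbf X}(\alpha,C). \tag{4}$$

With $\Gamma_{\mathbf X}=\frac1L\sum_\ell\operatorname{Cov}(X_\ell)$, the *essential sensitivity* of $\mathcal F$ is

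$$s_{\mathcal F}=\frac1{\sqrt m}\sup_{\mathbf X\in\mathscr S}\operatorname{tr}\big(\Gamma_{\mathbf X}^{1/2}\big)\in[0,s]. \tag{5}$$

For $m=1$, this is the supremum of $|a-b|/2$ over shattered sets $\{a,b\}$.

**Example 1.** Tuples with $L>1$ are needed. Let $g$ range over a $\pm1$-valued class of infinite VC dimension, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. One class consists of all queries $u\mapsto g(u)e_1$ and $u\mapsto g(u)e_2$. Another has records $(u,i)$ and queries $(u,i)\mapsto g(u)e_i$. They shatter the same subsets of $\mathbb B$, but their essential sensitivities are $1/\sqrt2$ and $1$. In the second class, the same noise must protect two kinds of records.

### C. Statement of the Main Theorems

**Theorem 1.** *For every query class and all $\alpha,C>0$,*

$$\varepsilon^\star_{\mathcal F}(\alpha,C)=\mathrm I^\star_{\mathcal F}(\alpha,C). \tag{6}$$

*Every larger rate is achievable, for all large $k$, with any prescribed $\delta_k\to0$ satisfying $\log(1/\delta_k)=o(k)$.*

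We have $I(X;X+Z)\le\sup_{x\in\mathbb B}D(P_{x+Z}\|P_Z)$, and $\mathrm{KL}^\star$ is attained by symmetric additive noise [1, Theorem 5]. Hence (6) never exceeds $\mathrm{KL}^\star$.

At a fixed budget, the sensitivity in the Gaussian composition bound can be replaced by $s_{\mathcal F}$, and by nothing smaller.

**Theorem 2.** *For every query class and every $\rho>0$,*

$$\lim_{k\to\infty}\frac{\mathrm{MSE}_{\mathcal F}(k,\rho)}k=\frac{m\,s_{\mathcal F}^2}{2\rho}. \tag{7}$$

**Remark 1.** The online converses use only query lists that are fixed in advance and revealed gradually. The matching mechanisms withstand adaptive analysts. Thus the gap between the two models comes entirely from having to answer before seeing later queries.

**Corollary 1.** *Fix $\alpha,C,\varepsilon>0$ and $\delta\in(0,1)$. The following are equivalent:*

1) *no two-point subset of $\mathbb B$ is shattered;*
2) *$\varepsilon^\star_{\mathcal F}(\alpha,C)=0$;*
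3) *$s_{\mathcal F}=0$;*
4) *$k$ queries can be answered under $(\varepsilon,\delta)$-DP with mean squared error $o(k)$.*

**Corollary 2** (Zero-one law)**.** *Let $\mathcal F$ be a class of counting queries. Let "dimension" mean VC dimension offline and Littlestone dimension online. If the dimension is finite, both (6) and (7) vanish. If it is infinite, then for a fair bit $X$,*

$$\varepsilon^\star_{\mathcal F}(\alpha,C)=\inf_{Z\in\mathscr Z(\alpha,C)}I(X;X+Z)>0,\qquad \mathrm{MSE}_{\mathcal F}(k,\rho)\sim\frac k{8\rho}. \tag{8}$$

*Moreover, if the dual class $\{f\mapsto f(u)\}_{u\in\mathcal U}$ has Littlestone dimension at most $\tau$, for an integer $\tau\ge1$, then in the online model*

$$\mathrm{MSE}_{\mathcal F}(k,\rho)\le 8k^{\tau/(\tau+1)}/\rho\qquad\text{for all }k. \tag{9}$$

For $\alpha=2$, the infimum in (8) is the worst-case binary-input capacity studied by Shamai and Verdú [21]. Thresholds have capacity zero offline, while online they cost as much as arbitrary counting queries, including the leading constant.

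## III. Proof of the Main Theorems

The central step is Theorem 3. Informally, it says that a bounded amount of advice about a record predicts its query values, except for uncertainty of the kind described by $\mathscr S$. The mechanisms hide the advice at negligible cost and pay only for the remaining uncertainty.

### A. Preliminary Results

We first show that uncertainty can persist only on shattered sets.

**Lemma 1.** *Fix $L$ and $\theta>0$. Let $\Psi$ be a weakly continuous, $[0,1]$-valued function of laws on $\mathbb B^L$, with $\Psi\le v$ on all laws of finite shattered support. There are an integer $n$ and a finitely valued map $\kappa$ on $\mathbb B^L$ with the following property.*

*On a finite probability space, let $F_1,\dots,F_n$ be random queries and let $\mathbf U\in\mathcal U^L$ be random. Let $(\mathcal G_i)$ be a filtration in which $\mathcal G_i$ determines $F^i$ (offline, $F^n$) and $\kappa(F_{i'}(\mathbf U))$ for all $i'<i$. If $\nu_i$ is the law of $F_i(\mathbf U)$ given $\mathcal G_i$, then*

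$$\frac1n\sum_{i=1}^n\mathbb E\,\Psi(\nu_i)\le v+\theta.$$

*Proof.* Suppose $\Psi(\nu)\ge v+\theta/2$. Laws carried by finite subsets of the support of $\nu$ approximate $\nu$, so one of them has $\Psi>v$. Its support $T$ fails to be $(n_0,\eta)$-shattered for some $n_0,\eta$. Decrease $\eta$ until the closed $\eta$-balls around the points of $T$ are disjoint. For some $\gamma>0$, the law $\nu$ lies in the weakly open set $\mathcal O$ of laws giving mass more than $\gamma$ to the interior of each ball.

By compactness, finitely many such sets cover $\{\Psi\ge v+\theta/2\}$. Let $\kappa(\mathbf x)$ record which of the resulting closed balls contain $\mathbf x$. It suffices to show, for each $\mathcal O$, that the expected number of $i$ with $\nu_i\in\mathcal O$ is $O(\log n)$.

If $|T|=1$, no query takes a value in the ball, since repeating that query would $(n_0,\eta)$-shatter $T$. So assume $|T|\ge2$. For $V\subset\mathcal U^L$, put $V_{i,t}=\{\mathbf u\in V:\|F_i(\mathbf u)-t\|\le\eta\}$. We construct a monotone rank on nonempty sets, with $0\le\operatorname{rk}\le O(\log n)$, such that

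$$\min_{t\in T}\operatorname{rk}(V_{i,t})\le\operatorname{rk}(V)-1\quad\text{whenever all the }V_{i,t},\ t\in T,\text{ are nonempty.} \tag{10}$$

*Online*, let $\operatorname{rk}(V)<n_0$ be the largest depth to which $T$ is shattered at precision $\eta$ using tuples in $V$. Attaching trees for the sets $V_{i,t}$ to the root $F_i$ proves (10).

*Offline*, let $\operatorname{sh}(V)$ count the sets $E\subset[n]$ such that every word in $T^E$ is within $\eta$ of $(F_i(\mathbf u))_{i\in E}$, coordinatewise, for some $\mathbf u\in V$. Then $1\le\operatorname{sh}(V)\le(n+1)^{n_0}$. A set counted by $V_{i,t}$ cannot contain $i$. Suppose $a$ sets are counted by some but not all of the $V_{i,t}$, and $b$ sets by all of them. For a set $E$ of the second kind, $V$ counts both $E$ and $E\cup\{i\}$. Hence

$$\sum_{t\in T}\operatorname{sh}(V_{i,t})\le(|T|-1)a+|T|b\le(|T|-1)(a+2b)\le(|T|-1)\operatorname{sh}(V).$$

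So $\operatorname{rk}=|T|\log\operatorname{sh}$ satisfies (10).

Now let $V^{(i)}$ be the set of $\mathbf u$ with $\kappa(F_{i'}(\mathbf u))=\kappa(F_{i'}(\mathbf U))$ for all $i'<i$. These sets decrease and contain $\mathbf U$, and $V^{(i)}$ is determined by $\mathcal G_i$. If $\nu_i\in\mathcal O$, then (10) applies to $V^{(i)}$. With conditional probability at least $\gamma$, the value $F_i(\mathbf U)$ falls in the ball of the minimizing $t$, and the rank drops by at least one. The expected number of such steps is therefore at most $O(\log n)/\gamma$. □

Let $\mathcal P$ and $\mathcal Q$ be finite sets, and let $\lambda:\mathcal P\times\mathcal Q\times\mathbb B\to\mathbb R$ be continuous. In our applications, $p\in\mathcal P$ is a choice of noise and $q\in\mathcal Q$ is a forecast of a record's contribution. Define

$$v=\sup_{\mathbf X\in\mathscr S}\ \min_{p\in\mathcal P}\ \frac1L\sum_{\ell=1}^L\min_{q\in\mathcal Q}\mathbb E\,\lambda(p,q,X_\ell). \tag{11}$$

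A *plan of size $N$* is a collection of maps $h_j\mapsto p_j\in\mathcal P$ and $h_j\mapsto q_j^e\in\mathcal Q$, for $j\in[k]$ and $e\in[N]$.

**Theorem 3.** *For every $\theta>0$ there is an $N$ such that, for every $k$, some random plan of size $N$ satisfies*

$$\mathbb E\min_{e\in[N]}\frac1k\sum_{j=1}^k\lambda\big(p_j,q_j^e,f_j(u)\big)\le v+\theta\qquad\text{for all }f^k\in\mathcal F^k,\ u\in\mathcal U. \tag{12}$$

*Proof.* After an affine rescaling, $0\le\lambda\le1$. We prove (12) with $4\theta$ in place of $\theta$.

*Step 1: Minimax.* It suffices to find, for each finitely supported law of $(F^k,U)$, one plan with expected loss at most $v+4\theta$, with $N$ independent of $k$ and of that law. Indeed, von Neumann's theorem then gives a random plan that works for any prescribed finite set of pairs $(f^k,u)$. The plans form a countable product of finite sets, on which the loss of each pair is continuous. A weak limit point therefore works for all pairs.

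Fix such a law, and let $H_j$ be the random value of $h_j$. Put $\phi(x)=(\lambda(p,q,x))_{p,q}$, and let $g_p(y)=\min_q y_{p,q}$, a $1$-Lipschitz function. Take $L=\lceil|\mathcal P|/\theta^2\rceil$, and obtain $n$ and $\kappa$ from Lemma 1 for

$$\Psi(\nu)=\min_p\frac1L\sum_\ell g_p\big(\mathbb E_\nu\phi(X_\ell)\big).$$

*Step 2: Choosing the advice.* For a finitely valued $W$ jointly distributed with $(F^k,U)$, define

$$y_j(H_j,W)=\mathbb E[\phi(F_j(U))\mid H_j,W],\qquad \mathcal E(W)=\frac1k\sum_j\mathbb E\|y_j(H_j,W)\|^2\le|\mathcal P||\mathcal Q|.$$

For an integer $N$, put $b=1+\lceil\theta^{-2}\log N\rceil$ and $N^+=(N^L|\kappa|^n)^b$, where $|\kappa|$ is the number of values of $\kappa$. Start with $W$ constant and $N=1$. Whenever some $W^+$ with at most $N^+$ values has $\mathcal E(W^+)>\mathcal E(W)+\theta^2$, replace $(W,N)$ by $(W^+,N^+)$. This happens at most $|\mathcal P||\mathcal Q|/\theta^2$ times. At the end, $N$ is bounded independently of $k$ and the law, and

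$$\mathcal E(W^+)\le\mathcal E(W)+\theta^2\quad\text{for every }W^+\text{ with at most }N^+\text{ values.} \tag{13}$$

Let $p_j$ minimize

$$A_p=\mathbb E[g_p(y_j(H_j,W))\mid H_j],$$

and let $q_j^e$ minimize $y_j(H_j,e)_{p_j,q}$ over $q$. Complete the plan arbitrarily on null events. With $e=W$, the expected loss at time $j$ is $\mathbb E\min_pA_p$. It remains to bound the average of this quantity over $j$.

*Step 3: Replicas.* Split $[k]$ into at most $b$ intervals of length at most $\lceil k/b\rceil$. For each interval, with last index $t$, do the following. Set $(U_1,W_1)=(U,W)$, and draw $(U_\ell,W_\ell)$, $2\le\ell\le L$, independently from the law of $(U,W)$ given $H_t$. Given $H_t$, the $L$ pairs are i.i.d. Write $\mathbf U=(U_1,\dots,U_L)$.

Also draw times $j_1,\dots,j_n$ independently and uniformly from the interval. These times are held fixed in all conditional expectations. Order them increasingly, breaking ties by index. Let $\mathcal G_i$ be generated by $H_{j_i}$, by $W_1,\dots,W_L$, and by $\kappa(F_{j_{i'}}(\mathbf U))$ for the $i'$ that precede $i$ in this order. Put $\tilde y_\ell=\mathbb E[\phi(F_{j_i}(U_\ell))\mid\mathcal G_i]$.

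Let $\bar{\mathbb E}$ denote an expectation that also averages over the interval (in proportion to its length), the times, and a uniform $i\in[n]$. Then $j=j_i$ is uniform on $[k]$. Lemma 1, applied along the ordered times, gives

$$\bar{\mathbb E}\min_p\frac1L\sum_\ell g_p(\tilde y_\ell)\le v+\theta. \tag{14}$$

We claim that, for each $\ell$,

$$\bar{\mathbb E}\,\|\tilde y_\ell-y_j(H_j,W_\ell)\|^2\le\theta^2. \tag{15}$$

By exchangeability, after permuting the arguments of $\kappa$, we may take $\ell=1$. Fix $i$, and in every interval fix the times $j_{i'}$ with $i'\ne i$. Let $W^+$ list, over all intervals, the variables $W_1,\dots,W_L$ and the values of $\kappa$ at those times. It has at most $N^+$ values. Whatever the value $j$ of the remaining time,

$$\sigma(H_j,W)\subset\mathcal G_i\subset\sigma(H_j,W^+).$$

That time is still uniform in its interval. By orthogonality of conditional expectations, the average in (15) is at most $\mathcal E(W^+)-\mathcal E(W)$. So (13) proves the claim.

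*Step 4: Comparison.* Define

$$A'_p=\mathbb E[g_p(y_j(H_j,W))\mid H_t],\qquad A''_p=\frac1L\sum_\ell g_p(y_j(H_j,W_\ell)).$$

The quantity $I(W;H_t\mid H_j)$ is at most the drop in the conditional entropy of $W$ from the first index of the interval to the last. These drops sum to at most $\log N$. If $k\le b$ they all vanish, and otherwise each interval has length at most $2k/b$. Thus the average of $I(W;H_t\mid H_j)$ is at most $2\theta^2$, and Pinsker's inequality gives $\bar{\mathbb E}\max_p|A_p-A'_p|\le\theta$.

Given $H_t$, the variable $A''_p$ is an average of $L$ i.i.d. terms in $[0,1]$ with mean $A'_p$. Hence $\bar{\mathbb E}\max_p|A'_p-A''_p|\le\sqrt{|\mathcal P|/L}\le\theta$. Finally, (14) and (15) give $\bar{\mathbb E}\min_pA''_p\le v+2\theta$. Adding the three bounds yields $\bar{\mathbb E}\min_pA_p\le v+4\theta$. □

To apply Theorem 3 to (4), we need finitely many well-behaved noise laws.

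**Lemma 2.** *Given $\alpha,C,\theta>0$, there are $\sigma>0$, $C'<C$, and a finite set $\mathcal P$ of even densities with the following properties. Each $p\in\mathcal P$ has $\alpha$-th moment at most $C'$, and $\log p$ is $(1/\sigma)$-Lipschitz. For every $Z\in\mathscr Z(\alpha,C)$, some $p\in\mathcal P$ satisfies $I(\mu,p)\le I(\mu,Z)+\theta$ for all laws $\mu$ on $\mathbb B$.*

*Proof.* Let $\psi_\sigma(z)\propto e^{-\|z\|/\sigma}$, and choose $\sigma_0$ so that $\psi_{\sigma_0}$ has moment at most $C/2$. Then $I(\mu,\psi_{\sigma_0})\le s/\sigma_0$. Mix the law of $Z$ with a small fixed weight of $\psi_{\sigma_0}$. By convexity this raises the information by at most $\theta/2$, and it brings the moment uniformly below $C$. Next convolve with $\psi_\sigma$, which cannot raise the information. For small $\sigma$ the moment stays below some $C'<C$, uniformly in $Z$.

The resulting densities have $(1/\sigma)$-Lipschitz logarithms. They are uniformly bounded, equicontinuous and tight, so they form a totally bounded subset of $L^1$. For two of them, $p$ and $p'$, apply DV to the function $\log\frac{p(y-x)}{(\mu*p)(y)}$, whose absolute value is at most $2s/\sigma$. This gives

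$$I(\mu,p')\ge I(\mu,p)-(2s/\sigma)\|p-p'\|_1.$$

Take $\mathcal P$ to be a sufficiently fine net. □

The last preliminary result turns forecasts into correlated Gaussian noise.

**Lemma 3.** *Let $\xi\sim\pi$. Let $c_j\in\mathbb B$ be a function of $(\xi,h_j)$, and let $\Sigma_j\succ0$ be a function of $h_j$ with $\operatorname{tr}\Sigma_j\le1$. Let $N,R>0$. Suppose that for every $(f^k,u)$ there is a function $w(\xi)$ with $\mathbb E_\pi w^2\le N$ whose residuals $r_j=f_j(u)-\mathbb E_\pi[wc_j]$ satisfy $\sum_jr_j^\top\Sigma_j^{-1}r_j\le R$. Then*

$$\mathrm{MSE}_{\mathcal F}(k,\rho)\le\frac{(\sqrt R+s\sqrt N)^2}{2\rho}. \tag{16}$$

*Proof.* Put $S=(\sqrt R+s\sqrt N)/(2\rho)$, $a=S\sqrt R$ and $b=S\sqrt N/s$, so that $R/a+N/b=2\rho$. Let $K$ be the positive definite matrix with blocks

$$K_{ij}=a\,\Sigma_j\mathbf 1\{i=j\}+b\,\mathbb E_\pi[c_ic_j^\top].$$

Write $K=AA^\top$ for its Cholesky factorization. The first $j$ block rows of $A$ depend only on $h_j$. We may therefore release $Y_j=f_j(d)+(AG)_j$, where $G_1,\dots,G_k$ are independent standard Gaussian vectors. We use this representation to prove privacy, and check accuracy afterward.

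Let $x=(f_j(u))_j$. For any $y\in\mathbb R^{mk}$, Cauchy–Schwarz gives

$$\langle y,x\rangle^2=\Big(\sum_j\langle y_j,r_j\rangle+\mathbb E_\pi\Big[w\sum_j\langle y_j,c_j\rangle\Big]\Big)^2\le\Big(\frac Ra+\frac Nb\Big)\,y^\top Ky.$$

Hence $\Delta=A^{-1}x$ satisfies $\|\Delta\|^2\le2\rho$ along every query sequence. For neighbors differing in $u$, the log-likelihood ratio of the transcript is $\pm\langle\Delta,G\rangle+\|\Delta\|^2/2$. The block $\Delta_j$ is determined before $G_j$ is drawn, so

$$\mathbb E\exp\big(\pm t\langle\Delta,G\rangle-t^2\|\Delta\|^2/2\big)=1.$$

This proves $\rho$-zCDP against every analyst. For a fixed query list, the mean squared error at time $j$ is $\operatorname{tr}K_{jj}\le a+bs^2$, which is the right side of (16).

An adaptive analyst could try to steer toward queries with large predicted noise. To bound this effect, we use a second representation of the same mechanism:

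$$(AG)_j\ \overset{d}{=}\ \sqrt a\,\Sigma_j^{1/2}G'_j+\sqrt b\,\mathsf G(c_j),$$

jointly in $j$. Here the $G'_j$ are fresh standard Gaussians and $\mathsf G$ is an independent isonormal process on $L^2(\pi)$, applied to each coordinate of $c_j$. In the online model, the transcript law is the same in both representations for every analyst, because the laws agree for every fixed list. Given past answers, $\mathsf G$ is Gaussian, with covariance at most the identity and a mean $M_j\in L^2(\pi)$. The mean squared error at time $j$ is thus at most $a+bs^2(1+\mathbb E\|M_j\|^2)$.

By the Gaussian conditioning formula, $M_j$ is a martingale starting at zero. If $\Sigma_j\succeq\sigma_*I$ for all $j$, each increment has mean square at most $bs^2/(a\sigma_*)$. The error against an adaptive analyst is therefore at most

$$a+bs^2\Big(1+\frac{kbs^2}{a\sigma_*}\Big). \tag{17}$$

Thus (16) is to be read as the bound for fixed query lists. Against adaptive analysts, the bound is (17), and it holds for any $a,b>0$ with $R/a+N/b\le2\rho$. □

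Only (17) is used for Theorem 2. The explicit bound (9) uses (16), so (9) asserts privacy against every analyst and accuracy for every fixed list revealed online. Its counterpart with accuracy against adaptive analysts is (22) below.

### B. Proof of the Capacity Formulas: Converse

Fix $\mathbf X\in\mathscr S$, with law $\nu$ and support $T$. Any mechanism gives rise to the following additive experiment.

**Lemma 4.** *Given an $(\alpha,C)$-accurate mechanism for $k$ queries, there is a law $Q$ of $(\mathbf X^k,Z^k)$ such that:*

1) *$\mathbf X_j=(X_{j,1},\dots,X_{j,L})$ has law $\nu$ and is independent of $(\mathbf X^{j-1},Z^j)$;*
2) *$\frac1k\sum_j\mathbb E\|Z_j\|^\alpha\le C$;*
3) *for each $\ell\in[L]$ and $\zeta\in\{\pm1\}$, let $P$ be the law of $(\mathbf X^k,(Z_j+\zeta X_{j,\ell})_j)$. If the mechanism is $(\varepsilon,\delta)$-DP, then $P(A)\le e^\varepsilon Q(A)+\delta$ for all $A$. If it is $\rho$-zCDP, then $D(P\|Q)\le\rho$.*

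*Proof.* For an integer $M$, take queries $f_w$ and tuples $\mathbf u(t^k)$ that $(k,1/M)$-shatter $T$. Form a random dataset $\hat d$ by giving each record in these tuples an independent multiplicity, uniform on $[M]$. Independently draw $\mathbf X^k\sim\nu^{\otimes k}$, and submit the queries $F_j=f_{\mathbf X^{j-1}}$.

Let $Q_M$ be the law of $(\mathbf X^k,(Y_j-F_j(\hat d))_j)$ when the mechanism runs on $\hat d$. The queries visible at time $j$ depend only on $\mathbf X^{j-1}$, so $Q_M$ has properties 1 and 2.

Let $P_M$ be the law of the same expression when the record $U=u_\ell(\mathbf X^k)$ is added to the mechanism's input ($\zeta=1$) or removed from it ($\zeta=-1$). Given $(\hat d,\mathbf X^k)$, the two runs use neighboring datasets. Hence $(P_M,Q_M)$ satisfies the privacy bound.

Given $\mathbf X^k$, the modified dataset is within total variation $1/M$ of $\hat d$. So $P_M$ is within $1/M$ of the law of $(\mathbf X^k,(Z_j+\zeta F_j(U))_j)$ under $Q_M$. Also, $\|F_j(U)-X_{j,\ell}\|\le1/M$.

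By tightness, $Q_M\to Q$ weakly along a subsequence, and then $P_M\to P$ for each $\ell,\zeta$. Independence, moment bounds and KL bounds pass to weak limits. The $(\varepsilon,\delta)$ inequality does too, since it can be tested on continuous $[0,1]$-valued functions. □

**Theorem 4.** *Let $b=\log(1/\min_{t\in T}\nu(t))$. An $(\alpha,C)$-accurate mechanism for $k$ queries satisfies*

$$kJ_{\mathbf X}(\alpha,C)\le\begin{cases}\varepsilon+\sqrt k+kb\,(\delta+e^{-\sqrt k})&\text{if it is }(\varepsilon,\delta)\text{-DP},\\ \rho&\text{if it is }\rho\text{-zCDP}.\end{cases} \tag{18}$$

*Consequently, the lower bounds in (6) and (7) hold.*

*Proof.* Fix $\ell,\zeta$ in Lemma 4, and let $\nu_\ell$ be the law of $X_\ell$. Let $P_j(\cdot\mid y)$ be a version, defined for all $y$ and carried by the support of $\nu_\ell$, of the law of $X_{j,\ell}$ given $Z_j+\zeta X_{j,\ell}=y$. Set

$$\imath(\mathbf x^k,y^k)=\sum_j\log\frac{P_j(x_{j,\ell}\mid y_j)}{\nu_\ell(x_{j,\ell})}\le kb.$$

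Then $\mathbb E_P[\imath]=\sum_jI(\nu_\ell,\zeta Z_j)$. Applying property 1 successively for $j=k,\dots,1$ gives $\mathbb E_Q[e^\imath]=1$.

Under zCDP, DV gives $\mathbb E_P[\imath]\le\rho$. Under $(\varepsilon,\delta)$-DP, Markov's inequality gives $P(\imath>\varepsilon+\sqrt k)\le\delta+e^{-\sqrt k}$. In both cases $\mathbb E_P[\imath]$ is at most the right side of (18). Now average over $\ell$ and $\zeta$. Mutual information is convex in the noise law, and the uniform mixture of the laws of the $\pm Z_j$ is admissible in (4). This proves (18). Dividing by $k$ gives the lower bound in (6).

For (7), put $\Gamma=\Gamma_{\mathbf X}$ and $a=\operatorname{tr}\Gamma^{1/2}$. We show that

$$J_{\mathbf X}(2,C)\ge\frac{a^2-o(1)}{2C}\qquad\text{as }C\to\infty. \tag{19}$$

Center each $X_\ell$, and let $\Gamma_\ell$ be its covariance. Let $\Theta=a\Gamma^{-1/2}$, using the pseudoinverse, so that $\operatorname{tr}(\Theta\Gamma)=a^2$ and $\Theta\Gamma\Theta\preceq a^2I$. Let $\chi$ be the projection onto the ball of radius $C^{3/4}$, and put $t(y)=\Theta\chi(y)/C$. For $Z\in\mathscr Z(2,C)$ and $Y=X_\ell+Z$, DV applied conditionally on $Y$ gives

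$$I(X_\ell;Y)\ge\mathbb E\langle X_\ell,t(Y)-t(Z)\rangle-\mathbb E\,K_\ell(t(Y)),$$

where $K_\ell$ is the cumulant generating function of $X_\ell$.

The difference $\chi(Y)-\chi(Z)$ has norm at most $2s$, and equals $X_\ell$ except with probability $O(C^{-1/2})$. So the first term is $(\operatorname{tr}(\Theta\Gamma_\ell)+o(1))/C$. Next, $\|t\|=O(C^{-1/4})$, $\mathbb E\|t(Y)\|^2=O(1/C)$ and $\|t(Y)-t(Z)\|=O(1/C)$. By Taylor expansion, the second term is $\frac12\mathbb E[t(Z)^\top\Gamma_\ell\,t(Z)]+o(1/C)$. All errors are uniform in $Z$. Averaging over $\ell$ gives at least $a^2/C-a^2/(2C)-o(1/C)$, which is (19).

If $\mathrm{MSE}_{\mathcal F}(k,\rho)<ck$ for infinitely many $k$, then (18) and (19) force $\rho\ge a^2/(2c)$. Taking the supremum over $\mathbf X$ completes the proof. □

### C. Proof of the Capacity Formulas: Achievability

**Theorem 5.** *The upper bound in (6) holds, with any $\delta_k$ as in Theorem 1.*

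*Proof.* Fix $\theta>0$, and take $\mathcal P,\sigma,C'$ from Lemma 2. Let $\mathcal Q$ be a finite $\theta\sigma$-net of the laws on $\mathbb B$ in the Wasserstein distance $\mathsf W_1$. Define

$$\lambda(p,q,x)=\int p(z)\log\frac{p(z)}{(q*p)(x+z)}\,dz.$$

The logarithm has absolute value at most $b=2s/\sigma$, and $\lambda$ is continuous with $0\le\lambda\le b$. By joint convexity of the KL-divergence,

$$\mathbb E_\mu\lambda(p,q,X)=I(\mu,p)+D(\mu*p\,\|\,q*p)\le I(\mu,p)+\mathsf W_1(\mu,q)/\sigma.$$

So (11) satisfies $v\le\mathrm I^\star_{\mathcal F}(\alpha,C)+2\theta$. Take the random plan $\omega$ of size $N$ from Theorem 3. Let $\bar p_j$ be the law of its choice $p_j$, which is a deterministic function of $h_j$. Put $M=\lceil b|\mathcal P|/\theta\rceil$ and $\beta=\delta_k/2$.

*The mechanism.* Let $\xi$ consist of $M$ independent plans $\omega_i$ and $M$ independent uniform indices $e_i\in[N]$. For $p\in\mathcal P$, find the first $\omega_i$ that chooses $p$ at time $j$, and let $q^\xi_j(p)$ be its forecast with index $e_i$. If there is none, use a fixed element of $\mathcal Q$.

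The mechanism secretly draws $\xi$, a fair sign $\zeta$, and a mode. The mode is *decoy* with probability $\beta$ and *regular* otherwise. At time $j$ it draws a fresh $p_j\sim\bar p_j$. In regular mode it adds noise with density $p_j$. In decoy mode it adds $\zeta$ times a sample from $q^\xi_j(p_j)*p_j$.

Given the past, the $\alpha$-th moment of the noise is at most $C'$ in regular mode and at most a constant in decoy mode. So (2) holds for every analyst once $k$ is large.

*Privacy.* We may include the $p_j$ in the transcript. Fix an analyst and neighbors $d,d'$ with $f(d)=f(d')+\zeta_0f(u)$ for all $f$. Write $Z_j=Y_j-f_j(d)$ and

$$\Lambda_\xi=\sum_j\log\frac{p_j(Z_j)}{(q^\xi_j(p_j)*p_j)(f_j(u)+\zeta_0Z_j)},\qquad \bar\Lambda_\xi=\sum_j\sum_p\bar p_j(p)\,\lambda(p,q^\xi_j(p),f_j(u)).$$

Let $P_0$ be the transcript law on $d$ in regular mode, and let $Q$ be the full transcript law on $d'$. Keeping only the decoy mode with $\zeta=\zeta_0$ gives

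$$\frac{dQ}{dP_0}\ge\frac\beta2\,\mathbb E_\xi\big[e^{-\Lambda_\xi}\big]. \tag{20}$$

For the realized list $f^k$, let $e(\omega)$ be the first minimizing index in (12). Let $E$ be the event that $e_i=e(\omega_i)$ for all $i$. It has probability $N^{-M}$ and is independent of the plans. If some plan chooses $p$ at time $j$, the first one to do so has the law of $\omega$ conditioned on that choice. Moreover, $\sum_p\bar p_j(p)(1-\bar p_j(p))^M\le|\mathcal P|/M$. Therefore (12) gives

$$\mathbb E_\xi[\bar\Lambda_\xi\mid E]\le k(v+\theta)+kb|\mathcal P|/M\le k(v+2\theta).$$

Put $B=N^M\,\mathbb E_\xi[(\Lambda_\xi-\bar\Lambda_\xi-k\theta)^+]$. Restricting (20) to $E$ and applying Jensen's inequality, we obtain

$$\log\frac{dP_0}{dQ}\le\log\frac{2N^M}\beta+k(v+3\theta)+B. \tag{21}$$

For fixed $\xi$, under $P_0$, the difference $\Lambda_\xi-\bar\Lambda_\xi$ is a sum of martingale increments bounded by $2b$. Here we use that each $p$ is even. Azuma's inequality and Fubini's theorem give

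$$P_0(B>1)\le\mathbb E_{P_0}[B]\le2bkN^Me^{-k\theta^2/(8b^2)},$$

which is below $\delta_k/2$ for large $k$. The decoy mode on $d$ contributes another $\delta_k/2$. Since $\log(1/\beta)=o(k)$, the mechanism is $\big(k(\mathrm I^\star_{\mathcal F}(\alpha,C)+6\theta),\delta_k\big)$-DP for all large $k$. □

**Theorem 6.** *The upper bound in (7) holds.*

*Proof.* For $\Gamma\succeq0$ and $\eta>0$, the matrix $\Sigma\propto(\Gamma+\eta I)^{1/2}$ of trace one satisfies $\operatorname{tr}(\Sigma^{-1}\Gamma)\le(\operatorname{tr}(\Gamma+\eta I)^{1/2})^2$. Fix $\theta\in(0,1)$. By compactness, there is a finite set $\mathcal P$ of positive definite matrices of trace one such that

$$\min_{\Sigma\in\mathcal P}\operatorname{tr}(\Sigma^{-1}\Gamma)\le(\operatorname{tr}\Gamma^{1/2})^2+\theta\qquad\text{whenever }\Gamma\succeq0,\ \operatorname{tr}\Gamma\le s^2.$$

Let $\lambda(\Sigma,q,x)=(x-q)^\top\Sigma^{-1}(x-q)$. For a sufficiently fine net $\mathcal Q\subset\mathbb B$, the value (11) is at most $ms_{\mathcal F}^2+2\theta$.

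Take the random plan $\omega$ from Theorem 3. In Lemma 3, let $\xi=(\omega,e)$ with $e$ uniform on $[N]$. Let $c_j$ be the forecast $q_j^e$, and let $\Sigma_j$ be the mean of the plan's matrix at time $j$. For a given $(f^k,u)$, take $w=N\mathbf 1\{e=e(\omega)\}$, so that $\mathbb E w^2=N$. The map $(x,\Sigma)\mapsto x^\top\Sigma^{-1}x$ is jointly convex. Hence (12) shows that we may take $R=k(ms_{\mathcal F}^2+3\theta)$.

Choose $a=R/(2\rho(1-\theta))$ and $b=N/(2\rho\theta)$. The quantities $b$, $k/a$ and $\sigma_*$ do not depend on $k$. So (17) equals $a+O(1)$, for every analyst. Let $k\to\infty$ and then $\theta\to0$. □

### D. Proof of the Corollaries

*Proof of Corollary 1.* If condition 1 holds, every member of $\mathscr S$ is constant. Conditions 2 and 3 follow, and Theorem 2 with a small $\rho$ gives condition 4.

Otherwise, let $X$ be uniform on a shattered pair. Then $s_{\mathcal F}>0$. The infimum $J_X(\alpha,C)$ is attained, by tightness and lower semicontinuity. It is positive because no probability law is invariant under a nonzero shift.

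Finally, suppose mean squared error $C_k=o(k)$ were possible under $(\varepsilon,\delta)$-DP. In Lemma 4, consider the statistic $\frac1k\sum_j\langle x_j-\mathbb EX,y_j\rangle$. Under $Q$ its terms are orthogonal, so its second moment is at most $4s^2C_k/k\to0$. Under $P$ it therefore converges in probability to $\operatorname{tr}\operatorname{Cov}(X)>0$. Some events then have $P(A)\to1$ and $Q(A)\to0$, contradicting $\delta<1$. □

*Proof of Corollary 2.* By definition, $\{0,1\}$ is shattered exactly when the dual class has infinite VC dimension (offline) or infinite Littlestone dimension (online). A class has finite VC dimension if and only if its dual does [22]. The same holds for Littlestone dimension, which is infinite exactly when the class contains threshold patterns of every size, a self-dual property [14].

The finite case now follows from Corollary 1. In the infinite case, $s_{\mathcal F}=1/2$. For symmetric $Z$, the information $I(\mathrm{Bernoulli}(t),Z)$ is concave in $t$ and symmetric about $1/2$. A fair bit thus attains the supremum in (4), which proves (8).

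For the explicit bounds, let $k\ge2\tau$ and $\tau\le R\le k$. Use the online rank of Lemma 1 for $T=\{0,1\}$, with $\operatorname{rk}(\emptyset)=-1$. Each $\xi\subset[k]$ defines a predictor. It starts with $V=\mathcal U$. At time $j$ it predicts a bit $c_j$ maximizing $\operatorname{rk}\{u'\in V:f_j(u')=c_j\}$. If $j\in\xi$, it then replaces $V$ by $\{u'\in V:f_j(u')\ne c_j\}$. Let $\pi$ include each $j$ independently with probability $\tau/k$.

Given $(f^k,u)$, let $\pi_u$ include $j$ with probability $\tau/R$ if $c_j\ne f_j(u)$, and never otherwise. Under $\pi_u$, the record $u$ stays in $V$ and each update lowers the rank, so $|\xi|\le\tau$. The expected number of wrong predictions is therefore at most $R$. Moreover,

$$w=\frac{d\pi_u}{d\pi}\le(k/R)^\tau(1-\tau/k)^{-k}\le(4k/R)^\tau.$$

By Jensen's inequality, Lemma 3 applies with $\Sigma_j=1$, $s=1$ and $N=(4k/R)^\tau$.

Take $R=(4k)^{\tau/(\tau+1)}$, so that $N=R$. If $R\le k$, then $k\ge4^\tau$, the conditions on $k$ and $R$ hold, and (16) gives $2R/\rho$. If $R>k$, independent Gaussian noise does better. This proves (9), with accuracy for fixed lists revealed online.

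For accuracy against adaptive analysts, use (17) with $a=R/\rho$ and $b=N/\rho$. The error is at most $(R+N+kN^2/R)/\rho$. With $R=(4k)^{(2\tau+1)/(2\tau+2)}$, each of the three terms is at most $R$. Treating the case $R>k$ as before, we obtain, for every analyst and every $k$,

$$\mathrm{MSE}_{\mathcal F}(k,\rho)\le12\,k^{1-1/(2\tau+2)}/\rho. \tag{22}$$

□

## IV. Concluding Remarks

We have determined, to first order, the cost of answering many queries from an arbitrary class of bounded linear queries. At fixed distortion it is the mutual information game (1). At a fixed budget it is the Gaussian composition bound with the essential sensitivity in place of the sensitivity. In both regimes, a mechanism pays only for values that the class can keep unpredictable indefinitely.

Two limitations should be noted. First, as in [1], accuracy is required on inputs of every size, and our converse uses datasets exponentially large in $k$. Very large datasets are necessary in general, since online thresholds admit error polylogarithmic in $k$ and the number of records under approximate DP [10]. Second, the general mechanisms come from a minimax argument, and the constant $N$ in Theorem 3 is very large. The mechanisms behind (9) and (22) are explicit.

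Natural next problems are the capacity under a bound on the dataset size, and the optimal online exponent for classes of finite Littlestone dimension.
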